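# The best constant in the Simoncini–Szyld non-stagnation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ and $S$ be the Hermitian and skew-Hermitian parts of a matrix $A$. Simoncini and Szyld showed that GMRES(2) cannot stagnate if $\|SH^{-1}\|<1$, even when $H$ is indefinite. We determine how far the constant 1 can be raised by using longer restarts. Consider the matrices of all orders with $\|SH^{-1}\|\le\tau$ and condition number at most $\kappa$, where $\kappa>1$. We prove that a single restart length prevents stagnation for all of them if and only if $\tau<(\kappa+1)/(\kappa-1)$. For $\kappa\ge2$ and $1\le\tau<(\kappa+1)/(\kappa-1)$, the shortest such length is within absolute constant factors of

$$\frac{1+(\tau-1)\kappa^2}{\sqrt{2-(\tau-1)(\kappa-1)}}.$$

The lower bounds come from explicit real systems that stagnate completely. We also show that, for fixed $\tau<1$ and a fixed tolerance, the worst-case iteration count of unrestarted GMRES is of order $\kappa^{\pi/(\pi-2\arctan\tau)}$.

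## 1. Introduction

When GMRES [12] is used to solve a large system $Ax=b$, it is usually restarted every $k$ iterations to limit storage. The restarted method, GMRES($k$), can fail. If the residuals of one cycle satisfy $\|r_k\|=\|r_0\|$, then all later cycles stagnate as well. One therefore wants conditions on $A$ that exclude this for some $k$ independent of the order of $A$.

Write $H=\mathcal H(A)=(A+A^*)/2$ and $S=\mathcal S(A)=(A-A^*)/2$. Elman [5] showed that $k=1$ suffices if $H$ is definite. Simoncini and Szyld [14, Theorem 3.2] observed that, for nonsingular $H$, the matrix $\mathcal H(A^2)$ is positive definite exactly when

$$\|SH^{-1}\|<1. \tag{1.1}$$

Under (1.1), $k=2$ suffices. They also gave conditions on $A^4$, and remarked that other suitable polynomials seem difficult to find explicitly.

This leaves open whether a longer restart allows a larger constant in (1.1), and at what cost. We show that for matrices with condition number at most $\kappa>1$, the best possible replacement for (1.1) is

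$$\|SH^{-1}\|<\frac{\kappa+1}{\kappa-1}. \tag{1.2}$$

Under (1.2), a restart length depending only on $\|SH^{-1}\|$ and $\kappa$ suffices. With equality in (1.2), there are systems of every even order $n$ that stagnate for $n-1$ iterations. For $\kappa\ge2$ we determine the necessary restart length up to absolute constants in the whole range between (1.1) and (1.2). Neither normality nor diagonalizability is assumed.

Section 2 collects elementary facts and related work. Section 3 states the main theorem and explains the origin of (1.2). The lower and upper bounds are proved in sections 4 and 5. Section 6 treats fixed restart lengths and the convergence rate under (1.1).

Norms are Euclidean and arithmetic is exact. Matrices may be real or complex. Inequalities between Hermitian matrices refer to the semidefinite order, and a scalar $\alpha$ also stands for $\alpha I$.

## 2. Preliminary and related results

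The residual $r_k$ minimizes $\|p(A)r_0\|$ over polynomials of degree at most $k$ with $p(0)=1$. Hence $\|r_k\|=\|r_0\|$ if and only if

$$r_0^*A^jr_0=0,\qquad j=1,\dots,k. \tag{2.1}$$

When $k=n-1$, with $n$ the order of $A$, this is called complete stagnation; see [15].

Grcar [6] showed that (2.1) is impossible for $r_0\ne0$ if $\mathcal H(q(A))$ is definite for some polynomial $q$ of degree at most $k$ with $q(0)=0$; see also [16]. We use the following form of his result:

$$\mathcal H(q(A)^{-1})\ge a>0,\quad \|q(A)^{-1}\|\le a'
\quad\Longrightarrow\quad
\|r_k\|\le\big(1-(a/a')^2\big)^{1/2}\|r_0\|. \tag{2.2}$$

Indeed, with $y=q(A)r_0$ we have $\operatorname{Re}r_0^*y\ge a\|y\|^2$. Thus $\|r_0-ay\|^2\le\|r_0\|^2-a^2\|y\|^2$, and $\|y\|\ge\|r_0\|/a'$.

We also use two standard facts. First, if $\mathcal H(M)\ge a>0$, then $\|M^{-1}\|\le1/a$ and $\mathcal H(M^{-1})>0$. Second, for nonsingular $M$,

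$$\|I-M\|\le1\quad\Longleftrightarrow\quad\mathcal H(M^{-1})\ge\tfrac12. \tag{2.3}$$

Simoncini [13] extended (1.1) by using other polynomials of degree two. Our lower bound shows that no criterion based on polynomials of a fixed degree covers (1.2).

Chen and Greif [2, Lemma 2.4] obtained convergence independent of the order when $\|A^{-1}\|\,\|S\|$ is bounded by a constant less than one and the condition number is bounded. They used a result of Crouzeix and Greenbaum [3] on the field of values with the disk $|z|<\|A^{-1}\|^{-1}$ removed. That set can surround the origin under (1.2). An example is a normal matrix with eigenvalues $1$ and $\kappa(\pm1\pm i)/\sqrt2$, where $\kappa>\sqrt2$.

Chen, Epperly, Mahoney, Meyer and Urschel [1] found sharp iteration counts for normal matrices whose spectrum avoids a sector. For nonnormal matrices, their bound involves the condition number of an eigenvector matrix, which (1.2) does not control.

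Let $\mathcal M(\tau,\kappa)$ be the class of matrices $A$, of any order, for which $A$ and $H$ are nonsingular and

$$\|SH^{-1}\|\le\tau,\qquad \|A\|\,\|A^{-1}\|\le\kappa .$$

Let $k(\tau,\kappa)$ be the least $k$ such that $\|r_k\|<\|r_0\|$ for all $A\in\mathcal M(\tau,\kappa)$ and all $r_0\neq0$. We set $k(\tau,\kappa)=\infty$ if there is no such $k$. By [14], $k(\tau,\kappa)\le2$ for $\tau<1$. Throughout, we put

$$\gamma=\frac{\tau^2-1}{\tau^2+1},\qquad \beta=\frac\gamma2\Big(\kappa+\frac1\kappa\Big).$$

**Lemma 2.1.** *Let $A$ be nonsingular.*

1. *The matrix $H$ is nonsingular with $\|SH^{-1}\|\le\tau$ if and only if*
$$2\mathcal H(A^2)+\gamma\,(A^*A+AA^*)\ge0. \tag{2.4}$$
2. *If $A\in\mathcal M(\tau,\kappa)$, then $A^{-1}\in\mathcal M(\tau,\kappa)$.*

*Proof.* We have $\mathcal H(A^2)=H^2+S^2$ and $A^*A+AA^*=2(H^2-S^2)$. The left side of (2.4) therefore equals $2(1-\gamma)(\tau^2H^2-S^*S)$. So (2.4) says that $\|Sx\|\le\tau\|Hx\|$ for all $x$. In that case $Hx=0$ implies $Ax=0$, and the first statement follows.

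Next, $\mathcal H(A^{-1})=A^{-1}HA^{-*}$ and $\mathcal S(A^{-1})=-A^{-1}SA^{-*}$. Since $SH^{-1}A=AH^{-1}S$,

$$\mathcal S(A^{-1})\mathcal H(A^{-1})^{-1}=-A^{-1}SH^{-1}A=-H^{-1}S=(SH^{-1})^* .$$

This proves the second statement. ◻

## 3. The new condition

In sections 3–5 we assume $\tau\ge1$, so that $0\le\gamma<1$ and $\gamma\kappa\le2\beta$. The identity

$$1-\beta=\big[2-(\tau-1)(\kappa-1)\big]\,\frac{\kappa+1+\tau(\kappa-1)}{2\kappa(\tau^2+1)} \tag{3.1}$$

shows that $\beta<1$ if and only if $(\tau-1)(\kappa-1)<2$. For $\kappa>1$ this means $\tau<(\kappa+1)/(\kappa-1)$.

**Theorem 3.1.** *Let $\tau\ge1$ and $\kappa\ge1$.*

1. *If $\beta\ge1$, then $k(\tau,\kappa)=\infty$.*
2. *If $\beta<1$, then*
$$k(\tau,\kappa)\ \ge\ 4+2\left\lfloor\frac{\arcsin\beta}{\arctan\big(\sqrt{1-\beta^2}/(\kappa+\beta)\big)}\right\rfloor\ >\ \frac{1+\beta\kappa}{\sqrt{1-\beta^2}}. \tag{3.2}$$
3. *For every $\tau_0\ge1$ there is a constant $C(\tau_0)$ with the following property. If $\beta<1$ and $\tau\le\tau_0$, there are an integer*
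$$k\le C(\tau_0)\,\frac{1+\beta\kappa}{\sqrt{1-\beta^2}} \tag{3.3}$$
*and a number $\rho=\rho(\tau,\kappa)<1$ such that $\|r_k\|\le\rho\|r_0\|$ for all $A\in\mathcal M(\tau,\kappa)$ and all $r_0$. Moreover, each such $A$ satisfies $\mathcal H(q(A))>0$ for a real even polynomial $q$ of degree at most $k$ with $q(0)=0$.*

*The first two statements hold even if only real matrices and real vectors are allowed.*

If $\kappa\ge2$, then $\beta<1$ forces $\tau<3$, so the constant in (3.3) is absolute. We also have $\beta\kappa=\gamma(\kappa^2+1)/2$. Together with (3.1), this gives

$$k(\tau,\kappa)\asymp\frac{1+(\tau-1)\kappa^2}{\sqrt{2-(\tau-1)(\kappa-1)}}
\qquad\Big(\kappa\ge2,\ \ 1\le\tau<\frac{\kappa+1}{\kappa-1}\Big), \tag{3.4}$$

where $\asymp$ denotes equality up to absolute constant factors.

The first statement of the theorem follows from a weighted version of the familiar cyclic shift example [11].

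**Example 3.2.** Let $n$ be even and take indices modulo $n$. Put $Ae_j=e_{j+1}$ for odd $j$ and $Ae_j=\kappa e_{j+1}$ for even $j$. Then $A$ has condition number $\kappa$, the matrix $A^2/\kappa$ is a permutation, and $A^*A+AA^*=(1+\kappa^2)I$. The left side of (2.4) is thus at least $2\kappa(\beta-1)$. Hence $A\in\mathcal M(\tau,\kappa)$ whenever $\beta\ge1$. The vector $r_0=e_1$ satisfies (2.1) with $k=n-1$.

Multiplying $A$ by a positive number changes neither its membership in $\mathcal M(\tau,\kappa)$ nor the residuals generated from a given $r_0$. We call $A\in\mathcal M(\tau,\kappa)$ *normalized* if $\|A\|=\|A^{-1}\|$, and we then write $Z=A^2$. Thus $\|A^{\pm1}\|^2\le\kappa$ and $\|Z^{\pm1}\|\le\kappa$.

**Proposition 3.3.** *If $A\in\mathcal M(\tau,\kappa)$ is normalized, then*

$$\mathcal H(Z)\ge-\gamma\kappa,\qquad \mathcal H(Z^{-1})\ge-\gamma\kappa,\qquad \mathcal H(Z+Z^{-1})\ge-2\beta. \tag{3.5}$$

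*Proof.* By Lemma 2.1,

$$2\mathcal H(Z)\ge-\gamma(A^*A+AA^*),\qquad 2\mathcal H(Z^{-1})\ge-\gamma\big((A^*A)^{-1}+(AA^*)^{-1}\big).$$

The eigenvalues of $A^*A$ and $AA^*$ lie in $[1/\kappa,\kappa]$, which gives the first two bounds. For the third, add the two inequalities and use $t+1/t\le\kappa+1/\kappa$ on this interval. ◻

The last bound in (3.5) reads $\mathcal H\big((A+A^{-1})^2\big)\ge2(1-\beta)$. This explains the threshold: if $A$ satisfies (1.2), then one scaled Newton step for the matrix sign function [8, Chapter 5] produces a matrix satisfying (1.1). The work in section 5 consists in passing from this rational function to a polynomial of optimal degree. For $\tau$ very close to 1, there is a direct way.

**Corollary 3.4.** *If $\tau\ge1$ and $\gamma\kappa^2<1/2$, then $k(\tau,\kappa)=4$. In particular, $k(1,\kappa)=4$ for every $\kappa$.*

*Proof.* Normalize $A$, and choose $R>\kappa$ with $\gamma\kappa<1/(2R)$. For $q(\eta)=\eta^2(1-\eta^2/R)$ we have

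$$q(A)^{-1}=Z^{-1}+R^{-1}(I-Z/R)^{-1}.$$

By (3.5) and (2.3), $\mathcal H(q(A)^{-1})\ge-\gamma\kappa+1/(2R)>0$. So four iterations suffice. By (3.2), proved next, three do not. ◻

## 4. The lower bound

We prove the second statement of Theorem 3.1. Let $\beta<1$, put $\sigma=\sqrt{1-\beta^2}$, and define

$$\Omega=\{z\in\mathbb C:\ 1\le|z|\le\kappa,\ \operatorname{Re}z\ge-\beta\},\qquad
B(z)=\begin{bmatrix}0&z/\sqrt\kappa\\ \sqrt\kappa&0\end{bmatrix}.$$

For $z\in\Omega$, the singular values of $B(z)$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Also $B(z)^2=zI$, and the left side of (2.4) for $B(z)$ equals

$$2\operatorname{Re}z+\gamma\big(\kappa+|z|^2/\kappa\big)\ge-2\beta+2\beta=0.$$

Every direct sum of such blocks therefore belongs to $\mathcal M(\tau,\kappa)$. We choose the points $z$ as the nodes of a Szegő quadrature rule [9] on a suitable circle, and derive the rule directly.

*The circle.* The circle through $\kappa$ and $-\beta\pm i\sigma$ has center and radius

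$$\mu=\frac{\kappa^2-1}{2(\kappa+\beta)}\ge0,\qquad R=\kappa-\mu .$$

Since $R^2=\mu^2+2\mu\beta+1$, the number $a=\mu/R$ lies in $[0,1)$. Write $z(\omega)=\mu-Re^{i\omega}$. Then $z(\pi)=\kappa$, and $z(\omega_*)=-\beta-i\sigma$ for

$$\omega_*=2\arctan\frac{\sigma}{\kappa+\beta}.$$

Both $\operatorname{Re}z(\omega)$ and $|z(\omega)|$ are nondecreasing functions of $|\omega|\in[0,\pi]$. Hence $z(\omega)\in\Omega$ for $\omega_*\le|\omega|\le\pi$.

*The nodes.* Let

$$d=1+\Big\lfloor\frac{2\arcsin\beta}{\omega_*}\Big\rfloor,\qquad F(\zeta)=\zeta^d\,\frac{\zeta-a}{1-a\zeta}.$$

On the unit circle, $F(e^{i\omega})=e^{i\Theta(\omega)}$, where $\Theta$ is the continuous odd function

$$\Theta(\omega)=(d-1)\omega+2\arg(e^{i\omega}-a),\qquad \Theta'(\omega)=d+\frac{1-a^2}{|e^{i\omega}-a|^2}>0 .$$

The equation $F=-1$ thus has $d+1$ simple roots $\zeta_j=e^{i\omega_j}$, with $-\pi<\omega_j\le\pi$. Since $e^{i\omega_*}-a=(\beta+i\sigma)/R$,

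$$\Theta(\omega_*)=(d-1)\omega_*+2\arccos\beta\le\pi .$$

It follows that $|\omega_j|\ge\omega_*$, so all the points $z_j=z(\omega_j)$ lie in $\Omega$.

*The weights.* The polynomial $\Phi(\zeta)=(1-a\zeta)(1+F(\zeta))$ has degree $d+1$ and roots $\zeta_j$. If $\deg p\le d$, the residues of $p(\zeta)/\big((\zeta-a)\Phi(\zeta)\big)$ sum to zero. We have

$$\Phi(a)=1-a^2,\qquad (\zeta_j-a)(1-a\zeta_j)=\zeta_j|\zeta_j-a|^2,\qquad \zeta_jF'(\zeta_j)=-\Theta'(\omega_j).$$

Therefore

$$p(a)=\sum_jw_j\,p(\zeta_j),\qquad w_j=\frac{1-a^2}{|\zeta_j-a|^2\,\Theta'(\omega_j)}>0 .$$

Taking $p(\zeta)=(\mu-R\zeta)^m$ gives $\sum_jw_jz_j^m=0$ for $1\le m\le d$.

*The system.* Let $A=\bigoplus_jB(z_j)$ and $r_0=\bigoplus_j\sqrt{w_j}\,e_1$. Odd powers of $B(z)$ have zero diagonal, and $r_0^*A^{2m}r_0=\sum_jw_jz_j^m$. So (2.1) holds with $k=2d+1$. This system, of order $2d+2$, stagnates completely.

The nonreal nodes occur in conjugate pairs with equal weights. For each pair, the unitary matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right]$ transforms $B(z)\oplus B(\bar z)$ into a real matrix and $e_1\oplus e_1$ into a real vector. The system can thus be taken real.

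We have shown $k(\tau,\kappa)\ge2d+2$, which is the first inequality in (3.2). For the second, use $\arcsin\beta\ge\beta$, $\omega_*\le2\sigma/\kappa$ and $1\le\sigma+\beta$ to obtain

$$2d+2>2+\frac{2\beta\kappa}\sigma>\frac{1+\beta\kappa}{\sigma}.\qquad\square$$

## 5. The upper bound

Assume $\beta<1$, and let $A\in\mathcal M(\tau,\kappa)$ be normalized. Then $\gamma\kappa<2$. Put

$$\delta=1-\beta,\qquad K=Z+2+Z^{-1}=(I+Z)^2Z^{-1}.$$

By (3.5), $\mathcal H(K)\ge2\delta$, so $I+Z$ is nonsingular. We shall approximate the rational function $z/(1+z)^2$, whose value at $Z$ is $K^{-1}$, by a polynomial vanishing at zero.

The pole $-1$ can approach the spectrum of $Z$ as $\delta\to0$. To obtain the correct degree we need two estimates that do not deteriorate with $\delta$ or $\kappa$.

**Lemma 5.1.** *Under these assumptions,*

$$\mathcal H\big((I+Z)^{-1}\big)\ge-\frac{14}{(1-\gamma^2)^4}, \tag{5.1}$$

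$$\|(Z+t)^{-1}\|\le\frac{42}{(t-1)^2}\qquad(1<t\le3). \tag{5.2}$$

*Proof.* Let $B=A^{-1}$ and $W=B^2=Z^{-1}$. Insert $AA^*\le\kappa+\kappa^{-1}-B^*B$ into (2.4). Since $\beta<1$, we get

$$Z+Z^*+2+\gamma(A^*A-B^*B)\ge0 .$$

Multiply by $W^*$ on the left and by $W$ on the right. With $Q=I-W^*W$, the result is

$$Q\le(I+W)^*(I+W)+\gamma B^*QB. \tag{5.3}$$

Define

$$T=(I+W)^{-*}Q(I+W)^{-1}=\mathcal H\big((I-W)(I+W)^{-1}\big)=I-2\mathcal H\big((I+Z)^{-1}\big).$$

As $B$ commutes with $W$, (5.3) becomes $T\le I+\gamma B^*TB$. Substituting this inequality into itself gives

$$T-\gamma^2W^*TW\le I+\gamma B^*B\le3 .$$

Let $G=I+\gamma^2W$. Expanding both sides shows that

$$G^*TG=(1-\gamma^2)(T-\gamma^2W^*TW)+\gamma^2(I+W)^*T(I+W).$$

The last term is $\gamma^2Q\le\gamma^2$. Hence $G^*TG\le3$.

By (3.5), the matrix $G(I+\gamma^2Z)=1+\gamma^4+\gamma^2(Z+Z^{-1})$ has Hermitian part at least $(1-\gamma^2)^2$. Since $\|I+\gamma^2Z\|\le3$, it follows that $\|G^{-1}\|\le3(1-\gamma^2)^{-2}$. Thus $T\le27(1-\gamma^2)^{-4}$, which implies (5.1).

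For (5.2), let $D=(Z+3)^{-1}$. Since $\mathcal H(Z)\ge-2$, we have $\|D\|\le1$ and $\|ZD\|=\|I-3D\|\le4$. Given a vector $v$, put $y=(Z+t)v$ and $x=ZDv$. Then

$$(Z+Z^{-1}+t+t^{-1})x=ZDy+t^{-1}Dy .$$

By (3.5), the matrix on the left has Hermitian part at least $(t-1)^2/t$. So $\|x\|\le15\|y\|/(t-1)^2$. Finally, $v=(1-3/t)x+(3/t)Dy$, whence

$$\|v\|\le2\|x\|+3\|y\|\le\frac{42\|y\|}{(t-1)^2}.\qquad\square$$

The next lemma contains three polynomial constructions for general matrices. All polynomials in the rest of this section are real.

**Lemma 5.2.** *Let $X$ and $Y$ be square matrices, and let $s>0$.*

1. *If $\mathcal H(X)\ge0$ and $\|X\|\le1$, then $\|I-X+X^2\|\le1$.*
2. *Let $\varphi$ be a polynomial with $\varphi(0)=0$, $\varphi'(0)=1/s$ and $\|I-\varphi(Y)\|\le1$. For every integer $\ell\ge1$ there is a polynomial $p$ with*
$$p(0)=1,\qquad \deg p\le\ell\deg\varphi-1,\qquad\|Yp(Y)\|\le2s/\ell .$$
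3. *Let $Y$ be nonsingular with $\mathcal H(Y^{-1})\ge-1/(4s)$. Let $h$ be a polynomial with $h(-s)=1$ and $\|(Y+s)h(Y)\|\le s/8$. Then there is a polynomial $\varphi$ of degree at most $\deg h+1$ such that $\varphi(0)=0$, $\varphi'(0)=1/s$, $\varphi(Y)$ is nonsingular, and*
$$\mathcal H(\varphi(Y)^{-1})\ge\tfrac12,\qquad\|\varphi(Y)^{-1}\|\le2+s\|Y^{-1}\|.$$

*Proof.* For the first statement, by continuity we may assume $\mathcal H(X)>0$ and $\|X\|<1$. Then $(X-X^2)^{-1}=X^{-1}+(I-X)^{-1}$ has Hermitian part at least $1/2$, and (2.3) applies.

For the second, take $p(y)=s\big(1-(1-\varphi(y))^\ell\big)/(\ell y)$.

For the third, take

$$\varphi(y)=\frac{y\,\big(s+yh(y)\big)}{s\,(y+s)} .$$

This is a polynomial because $h(-s)=1$, and it has the stated degree, value and derivative at zero. Let $P=(I+sY^{-1})^{-1}$ and $E=(Y+s)h(Y)/s$. Then $\mathcal H(P^{-1})\ge3/4$, $\|P\|\le4/3$ and $\|E\|\le1/8$. From $\varphi(Y)=P(I+PE)$ we obtain

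$$\varphi(Y)^{-1}=P^{-1}-E(I+PE)^{-1}.$$

The last term has norm at most $3/20$, and both bounds follow. ◻

*Proof of the third statement of Theorem 3.1.* We construct a polynomial $g$ with $g(0)=0$ and apply (2.2) to $q(\eta)=g(\eta^2)$. Below, $C$ denotes constants that depend only on $\tau_0$.

**Case 1: $\gamma\kappa\le1/2$.** Let $s=\min\{\kappa,1/(4\gamma\kappa)\}$, with $s=\kappa$ if $\gamma=0$. Then $s\ge1/2\ge\gamma\kappa$, so (3.5) gives

$$\mathcal H(Z+s)\ge0,\qquad\|Z+s\|\le2\kappa,\qquad\mathcal H(Z^{-1})\ge-\frac1{4s}.$$

Apply Lemma 5.2(1) to $(Z+s)/(2\kappa)$. Then apply Lemma 5.2(2) to the matrix $Z+s$ and the polynomial $y/(2\kappa)-y^2/(2\kappa)^2$, with $\ell=\lceil32\kappa/s\rceil$. The resulting polynomial $h(z)=p(z+s)$ satisfies

$$h(-s)=1,\qquad\deg h\le2\ell-1,\qquad\|(Z+s)h(Z)\|\le\frac{4\kappa}{\ell}\le \frac s8 .$$

Lemma 5.2(3), with $Y=Z$, now gives $g$ with $g(0)=0$, $\mathcal H(g(Z)^{-1})\ge1/2$ and $\|g(Z)^{-1}\|\le2+\kappa^2$. Moreover,

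$$\deg q\le4\ell\le132+512\gamma\kappa^2. \tag{5.4}$$

Since $\gamma\kappa^2\le2\beta\kappa$, this proves (3.3) in this case.

**Case 2: $\gamma\kappa>1/2$.** Now $\beta>1/4$ and $\delta\ge(1-\beta^2)/2$, so it suffices to achieve $\deg g\le C\kappa/\sqrt\delta$. Let $\gamma_0$ be the value of $\gamma$ at $\tau_0$, and put

$$s=\frac{(1-\gamma_0^2)^4}{56},\qquad\zeta=-1-s,\qquad N=\lceil\kappa\rceil+2,\qquad
u(z)=\Big(1-\frac{z+2}N+\frac{(z+2)^2}{N^2}\Big)^N .$$

By Lemma 5.2(1), $\|u(Z)\|\le1$. Also $\deg u\le8\kappa$ and $u(-3)\ge(1+1/N)^N\ge2$.

*Step 1.* We find a polynomial $\theta$ with

$$\theta(\zeta)=1,\qquad\|\theta(Z)\|\le\tfrac14,\qquad\deg\theta\le C\kappa .$$

The argument is the pole shifting used in the proof of Runge's theorem. Let $L=42/s^2$ and $J=\lceil10L\rceil$. Take equally spaced points $3=t_0>\dots>t_J=1+s$; their spacing is at most $1/(5L)$.

The polynomial $\theta_0=(u/u(-3))^2$ satisfies $\theta_0(-t_0)=1$ and $\|\theta_0(Z)\|\le1/4$. Suppose that $\theta_j(-t_j)=1$ and $\|\theta_j(Z)\|\le1/4$. Write $\theta_j(z)=1-(z+t_j)\psi_j(z)$. By (5.2), $\|\psi_j(Z)\|\le5L/4$. Therefore

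$$\theta_{j+1}(z)=\big(1-(z+t_{j+1})\psi_j(z)\big)^2=\big(\theta_j(z)+(t_j-t_{j+1})\psi_j(z)\big)^2$$

satisfies $\theta_{j+1}(-t_{j+1})=1$ and $\|\theta_{j+1}(Z)\|\le(1/4+1/4)^2=1/4$. Take $\theta=\theta_J$. Its degree is at most $2^{J+4}\kappa$, and $J$ depends only on $\tau_0$.

*Step 2.* We find a polynomial $p$ with

$$p(0)=1,\qquad\|(I+Z)\,p(I+Z)\|^2\le\frac\delta4,\qquad\deg p\le \frac{C\kappa}{\sqrt\delta}. \tag{5.5}$$

Since $0<\zeta+2<1$ and $N\ge3$, we have $0<u(\zeta)\le1$ and

$$|u'(\zeta)|\ge\Big(1-\frac1N\Big)^{N-1}\Big(1-\frac2N\Big)\ge\frac1{3e}>\frac19 .$$

Hence the polynomial

$$w(z)=\frac{u(z)-u(\zeta)}{(z-\zeta)\,u'(\zeta)}$$

satisfies $w(\zeta)=1$ and $\|(Z-\zeta)w(Z)\|\le18$. Let $m$ be the least integer with $18\cdot4^{-m}\le s/8$, and put

$$Y=I+Z,\qquad h(y)=w(y-1)\,\theta(y-1)^m .$$

Then $h(-s)=1$, $\|(Y+s)h(Y)\|\le s/8$ and $\deg h\le C\kappa$. By (5.1), $\mathcal H(Y^{-1})\ge-1/(4s)$.

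Lemma 5.2(3) and (2.3) give a polynomial $\varphi$ of degree at most $C\kappa$ that satisfies the hypotheses of Lemma 5.2(2). Taking $\ell=\lceil\delta^{-1/2}\rceil$ there yields (5.5), because $4s^2\le1/4$.

*Step 3.* Let

$$f(z)=-z\,p(1+z)^2,\qquad g(z)=z\Big(\frac{1-f(z)}{1+z}\Big)^2 .$$

Since $f(-1)=1$, the function $g$ is a polynomial. It vanishes at zero and has degree at most $C\kappa/\sqrt\delta$.

We have $Kf(Z)=-(Yp(Y))^2$, so $\|Kf(Z)\|\le\delta/4$. As $\|K^{-1}\|\le1/(2\delta)$, also $\|f(Z)\|\le1/8$. Thus $g(Z)=K^{-1}(I-f(Z))^2$ is nonsingular, and

$$g(Z)^{-1}=K+Kf(Z)\big(2-f(Z)\big)\big(I-f(Z)\big)^{-2}.$$

The last term has norm at most $\frac\delta4\cdot\frac{17}8\cdot\frac{64}{49}<\delta$. Consequently

$$\mathcal H(g(Z)^{-1})\ge\delta,\qquad\|g(Z)^{-1}\|\le2\kappa+3 .$$

In both cases $\mathcal H(q(A))>0$, and (2.2) gives a factor $\rho<1$ depending only on $\tau$ and $\kappa$. ◻

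## 6. Discussion and additional results

The constant produced in Case 2 is very large, so (3.3) identifies the order of the restart length and not a practical value. We also do not claim that $C(\tau_0)$ stays bounded as $\tau_0\to\infty$, which matters only for $\kappa$ close to 1.

The lower bound is explicit, and shows how quickly the guarantee deteriorates once (1.1) fails. Table 6.1 gives some values.

| $\tau$ | $<1$ | $1$ | $1.001$ | $1.01$ | $1.02$ | $\ge101/99$ |
|---|---|---|---|---|---|---|
| $k(\tau,100)$ | $\le2$ | $4$ | $\ge14$ | $\ge124$ | $\ge2060$ | $\infty$ |

*Table 6.1. Restart lengths needed for $\kappa=100$.*

Simoncini and Szyld also gave the companion condition $\|HS^{-1}\|<1$. Theorem 3.1 holds unchanged with $\|HS^{-1}\|$ in place of $\|SH^{-1}\|$. For the upper bound, apply the theorem to $iA$; the polynomial $g(-\eta^2)$ is again real. For real examples, replace the weight $\kappa$ by $-\kappa$ in Example 3.2, and $B(z_j)$ by $B(-z_j)$ in section 4.

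For a fixed restart length, the best constant in (1.1) is $\tau_k(\kappa)=\sup\{\tau:k(\tau,\kappa)\le k\}$.

**Corollary 6.1.** *We have $\tau_2(\kappa)=\tau_3(\kappa)=1$ for all $\kappa\ge1$. For $k\ge4$ and $\kappa\ge2$,*

$$\tau_k(\kappa)-1\asymp\frac{\min\{k,\kappa\}}{\kappa^2}.$$

*Proof.* The first assertion follows from [14] and Corollary 3.4. If $\tau\ge1$ and $k(\tau,\kappa)\le k$, then $\tau-1<2/(\kappa-1)\le4/\kappa$. Also $(\tau-1)\kappa^2=O(k)$ by (3.4). This proves the upper estimate.

Conversely, let $C_1\ge1$ be an upper constant in (3.4), and take $\tau=1+\min\{k,\kappa\}/(4C_1\kappa^2)$. Then $(\tau-1)(\kappa-1)\le1$, so $k(\tau,\kappa)\le C_1+k/4$. This is at most $k$ if $k\ge2C_1$. If $k<2C_1$, then $\gamma\kappa^2\le(\tau-1)\kappa^2<1/2$, and Corollary 3.4 applies. ◻

Finally, we consider the convergence rate when (1.1) does hold. The bound of [14, Theorem 3.1] with $q(\eta)=\eta^2$ only guarantees a fixed residual reduction after order $\kappa^4$ iterations, even for Hermitian $A$. The next result leads to the exact exponent for unrestarted GMRES.

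**Proposition 6.2.** *Let $0\le\tau<1$ and $A\in\mathcal M(\tau,\kappa)$ with $\|A\|=1$. Put*

$$\Sigma=\{z:\ |\operatorname{Im}z|\le\tau|\operatorname{Re}z|,\ \ 1/(2\kappa)\le|z|\le1\}.$$

*Then every polynomial $p$ satisfies*

$$\|p(A)\|\le(1+\sqrt2)\sqrt{\frac{1+\tau}{1-\tau}}\ \max_{z\in\Sigma}|p(z)| .$$

*Proof.* Since $\mathcal H(A^2)>0$, no eigenvalue of $A$ lies on the imaginary axis. After a unitary similarity,

$$A=\begin{bmatrix}A_1&W\\0&-A_2\end{bmatrix},$$

where $A_1$ and $A_2$ have their eigenvalues in the open right half-plane (one block may be absent). Note that $\|A_j\|\le1$ and $\|A_j^{-1}\|\le\kappa$. With $H_j=\mathcal H(A_j)$ and $S_j=\mathcal S(A_j)$, the diagonal blocks of (2.4) read

$$\tau^2H_1^2\ge S_1^*S_1+\tfrac{1-\tau^2}4\,WW^*,\qquad\tau^2H_2^2\ge S_2^*S_2+\tfrac{1-\tau^2}4\,W^*W. \tag{6.1}$$

In particular, $\|x\|/\kappa\le\|A_jx\|\le2\|H_jx\|$ for all $x$. For $0\le t\le1$, the matrix $H_j+tS_j$ satisfies (1.1), and so has no eigenvalue on the imaginary axis. By continuity $H_j$ is positive definite, and hence $H_j\ge1/(2\kappa)$.

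The square root is operator monotone, so $\pm iS_j\le(S_j^*S_j)^{1/2}\le\tau H_j$. The fields of values of $A_1$ and $-A_2$ therefore lie in $\Sigma$. Crouzeix and Palencia [4] proved that $\|p(M)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the field of values of $M$. Thus $\|p(A_1)\|$ and $\|p(-A_2)\|$ are at most $\Lambda=(1+\sqrt2)\max_\Sigma|p|$.

Let $\chi=\tau/\sqrt{1-\tau^2}$. By (6.1), $\|H_1^{-1}W\|\le2\chi$ and $\|WH_2^{-1}\|\le2\chi$. The number $\|H_1^{-1/2}WH_2^{-1/2}\|^2$ is the spectral radius of $(H_1^{-1}W)(WH_2^{-1})^*$, and so is at most $4\chi^2$. Differentiating $\|e^{-tA_j}x\|^2$ gives

$$\int_0^\infty\|H_j^{1/2}e^{-tA_j}x\|^2\,dt=\tfrac12\|x\|^2,$$

and the same holds for $A_j^*$. By the Cauchy–Schwarz inequality, the solution $X=\int_0^\infty e^{-tA_1}We^{-tA_2}\,dt$ of $A_1X+XA_2=W$ has $\|X\|\le\chi$.

The off-diagonal block of $p(A)$ is $p(A_1)X-Xp(-A_2)$. Hence

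$$\|p(A)\|\le\Lambda\left\|\begin{bmatrix}1&2\chi\\0&1\end{bmatrix}\right\|=\Lambda\big(\chi+\sqrt{1+\chi^2}\big)=\Lambda\sqrt{\frac{1+\tau}{1-\tau}}.\qquad\square$$

The remaining scalar problem is solved in [1, Theorem 1.3]. Let $\kappa'\ge600$, $0<\vartheta\le2\pi$ and $0<\varepsilon<1$. That theorem states that the least degree of a polynomial with $p(0)=1$ and $|p|\le\varepsilon$ on

$$\{re^{i\phi}:\ 1/\kappa'\le r\le1,\ |\phi|\le\pi-\vartheta/2\}$$

is within constant factors of $\vartheta^{-2}(\kappa')^{\pi/\vartheta}\log(2\pi/\varepsilon)$. The map $z\mapsto z^2$ takes $\Sigma$ onto this set, with $\kappa'=4\kappa^2$ and $\vartheta=2\pi-4\arctan\tau$. So, for fixed $\tau<1$ and $\varepsilon$, unrestarted GMRES reduces the residual by the factor $\varepsilon$ within

$$O\big(\kappa^{\pi/(\pi-2\arctan\tau)}\big)$$

iterations, uniformly on $\mathcal M(\tau,\kappa)$.

This order cannot be lowered. The class contains all normal matrices with spectrum in $\Sigma\cap\{|z|\ge1/\kappa\}$. For normal matrices, the worst-case relative residual equals the polynomial min-max value on the spectrum [7], [10], and the min-max value on a compact set is attained on a finite subset. Since our set is symmetric about the origin, a polynomial can be replaced by its even part. The lower estimate in [1, Theorem 1.3] then applies with $\kappa'=\kappa^2$.
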